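# Learning Rational Expectations in the Finite State Case: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

Jordan (1985) proved that a single estimation scheme lets traders learn rational expectations almost surely in a recursive price adjustment process, provided that the exogenous states are finite in number and independently and identically distributed, and that prices satisfy a local Lipschitz condition. This paper gives a short proof of that theorem under the same hypotheses. Traders use only the latest completed block of observations. One variance bound then replaces the law of the iterated logarithm, and the rest of the argument is deterministic. The Lipschitz condition can be relaxed to any modulus of continuity fixed in advance. An example with a continuum of equilibria shows that it cannot be relaxed to continuity of the price selection alone. *Journal of Economic Literature* Classification Numbers: C62, D82, D83, D84.

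## 1. INTRODUCTION

A trader with rational expectations knows what prices say about the future. If he must acquire this knowledge from experience, he faces an unusual statistical problem: the prices in his sample were produced by traders who were themselves still learning.

When prices and expectations are determined simultaneously, the early convergence results of Bray [2] and Blume and Easley [1] were confined to a parametric model or were local. Jordan [9] obtained a general theorem by working with the adjustment process of [8], which he traces to Reiter [12] and Kobayashi [10]. In that process expectations at each stage depend only on prices already quoted. His theorem [9, Proposition 4.3] concerns finitely many states, drawn independently from a fixed distribution. It says that one estimation scheme converges almost surely to the correct expectations in every such environment that satisfies a local Lipschitz condition, Axiom L.

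The original proof is the only one we know of. Its traders keep their entire history and compare each past price with the current price, using a tolerance that depends on the date of the past observation. At each stage the law of the iterated logarithm is applied to the counts that the correct prices would have produced. The resulting bound is then transferred to the actual counts, in which observations misclassified early on remain forever.

The proof given here has traders discard old data. Time is divided into blocks of doubling length, and a trader in block $k$ consults only block $k-1$, with tolerance $1/k$. This has two effects. Early mistakes leave the sample, so each estimate is eventually *exactly* a conditional probability computed from the exogenous draws of one block. Also, only one frequency table per block has to be controlled, and the variance of a binomial proportion is enough for that. Probability enters once, before any price is considered.

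Matching prices up to a shrinking tolerance and arguing by induction on the stage are Jordan's ideas, and we keep both. The other devices are familiar in other settings. Summing variances along a sparse sequence is the classical subsequence proof of the strong law [4, Sect. 5.1], and restarting on blocks of doubling length is the "doubling trick" of sequential prediction [3]. Tests that err only finitely often, built from shrinking tolerances and sparse decision times, go back to Cover [5]; see also [6, 11]. Our proof invokes no result from these works.

Section 2 states the model, and Section 3 illustrates the difficulty in a two-trader economy. Section 4 contains the whole proof. Section 5, on which that proof does not depend, takes up the question raised in [9, Sect. 6] of whether Axiom L can be dropped. Section 6 lists some unsettled points.

## 2. THE MODEL

**2.1. DEFINITIONS.** The model is that of [9, Sect. 2]. The economy has $N$ traders and $M$ goods. Trader $i$ receives a signal $s^i$ from a finite set $S^i$, and the signal specifies, among other things, his endowment in $R^M_{++}$. Write $S=\prod_i S^i$, and let $\omega(s)$ be the profile of endowments at $s\in S$. A future state $\sigma$ lies in a finite set $\Sigma$. The pair $(s,\sigma)$ has a distribution $\pi$ with full support. Each utility function $v^i(\cdot,\sigma)$ is continuous, strictly increasing, and strictly concave on $R^M_+$.

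Let $\Phi$ be the set of probability distributions on $\Sigma$. For endowments $\omega$ and expectations $\phi=(\phi^i)_i\in\Phi^N$, let $w(\omega,\phi)$ be a selected Walrasian equilibrium price, in the open unit simplex, of the economy with utilities $\sum_\sigma\phi^i(\sigma)v^i(\cdot,\sigma)$. An *environment* consists of $\pi$, the utilities, and the selection $w$. All norms below are maximum norms.

For a distribution $\mu$ on $S\times\Sigma$ and a set $C\subset S$ with $\mu(C\times\Sigma)>0$, write
$$\mu(\sigma\mid C)=\mu(C\times\{\sigma\})/\mu(C\times\Sigma).$$
The correct expectations $\phi_a=(\phi^i_a)_i$ and prices $f_{a+1}$ are defined recursively for stages $a=0,1,2,\dots$ by
$$C^i_a(s)=\{s'\in S:\ s'^i=s^i\text{ and }f_\alpha(s')=f_\alpha(s)\text{ for }1\le\alpha\le a\},$$
$$\phi^i_a(s)=\pi(\,\cdot\mid C^i_a(s)),\qquad f_{a+1}(s)=w(\omega(s),\phi_a(s)).$$
Thus $C^i_a(s)$ is the set of joint signals that trader $i$ cannot tell apart from $s$ after seeing his own signal and $a$ correct prices.

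**2.2. Estimation Schemes.** In periods $t=1,2,\dots$, pairs $(s_t,\sigma_t)$ are drawn independently from $\pi$, and prices $p_{1t},p_{2t},\dots$ are quoted. The prices of period 1 are arbitrary. An *estimation scheme* specifies, for each trader $i$, stage $a\ge0$, and period $t\ge2$, an estimate $\hat\phi^i_{at}\in\Phi$ as a function of the data
$$(s^i_\tau;\,p_{1\tau},\dots,p_{a\tau};\,\sigma_\tau)_{\tau<t}\qquad\text{and}\qquad(s^i_t;\,p_{1t},\dots,p_{at}).$$
The estimates $\hat\phi_{at}=(\hat\phi^i_{at})_i$ determine the next price,
$$p_{a+1,t}=w(\omega(s_t),\hat\phi_{at}).$$
The scheme is *successful a.s.* in an environment if, with probability one,
$$\lim_{t\to\infty}\|\hat\phi^i_{at}-\phi^i_a(s_t)\|=0\qquad\text{for every $i$ and $a$.}$$

**2.3. Remarks.** A scheme may not depend on the environment, and no trader ever sees another's signal. In [9], "with probability one" refers to the induced distribution of signals, prices, and states. That is the same requirement as ours, because the prices are functions of the draws once the first period's prices are fixed.

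## 3. AN EXAMPLE

Take two traders, two goods, and $\Sigma=\{0,1\}$. Trader 1 sees one of two equally likely signals, $b$ and $c$, while trader 2 has a constant signal. Given $s\in\{b,c\}$, state 1 has probability $\theta_s\in(0,1)$. Each trader always owns $(1,1)$ and has utility
$$v(x)=\sqrt{x_1}+\sqrt{x_2}+\min\{x_1,x_2\}.$$
Every price $p=(\frac14+\gamma,\frac34-\gamma)$ with $0\le\gamma\le\frac12$ supports an equilibrium without trade. Indeed, $\sqrt{x_j}\le(1+x_j)/2$ and $\min\{x_1,x_2\}\le2\gamma x_1+(1-2\gamma)x_2$, so on the budget set
$$v(x)\le1+2p\cdot x\le3=v(1,1).$$
Any function $g:[0,1]\to[0,\frac12]$ therefore defines a selection $w$, by taking $\gamma=g(\phi^1(1))$.

If $g(\theta_b)\ne g(\theta_c)$, the first correct price reveals the signal, and trader 2 should assign probability $\theta_s$ to state 1 at stage 1. If $g(\theta_b)=g(\theta_c)$, he should assign probability $\bar\theta=(\theta_b+\theta_c)/2$.

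The second case shows where the difficulty lies. Let $g(\theta)=\theta(1-\theta)$, $\theta_b=\frac13$, and $\theta_c=\frac23$. Trader 1's sample frequencies will seldom sum to exactly one, so the observed prices at $b$ and $c$ will usually differ slightly. Trader 2 must disregard a difference that is due to sampling error, and yet respond to any difference that persists, however small. In a block of $2^k$ observations sampling error is of order $2^{-k/2}$, whereas a true difference does not depend on $k$. The tolerance $1/k$ eventually lies between the two. The next section makes this precise for all environments satisfying Axiom L and for all stages.

## 4. THE MAIN RESULT

**4.1. Axiom L.** An environment satisfies *Axiom L* if for each $s\in S$ and $a\ge0$ there is a constant $\lambda>0$ such that
$$\|w(\omega(s),\phi)-f_{a+1}(s)\|\le\lambda\,\|\phi-\phi_a(s)\|\tag{1}$$
for all $\phi$ in some neighborhood of $\phi_a(s)$ in $\Phi^N$.

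**4.2. Remarks.** This is the condition of [9, Sect. 4.1]. Traders know neither the constants nor the neighborhoods. No other property of $w$ or of the utilities is used in the proof below.

**4.3. PROPOSITION** (Jordan [9, Proposition 4.3]). *A single estimation scheme is successful a.s. in all environments that satisfy Axiom L.*

*Proof.* For $k\ge0$ let $B_k=\{2^k,\dots,2^{k+1}-1\}$. Whenever $t$ and $k$ appear together, $t\in B_k$. At stage $a$ of period $t\ge2$, trader $i$ calls a period $\tau\in B_{k-1}$ a *match* if
$$s^i_\tau=s^i_t\qquad\text{and}\qquad\|p_{\alpha\tau}-p_{\alpha t}\|<1/k\quad\text{for }1\le\alpha\le a.$$
His estimate $\hat\phi^i_{at}$ is the frequency distribution of $\sigma_\tau$ over the matches, or the uniform distribution if there are none.

Let $\pi_k$ be the frequency distribution of the draws $(s_\tau,\sigma_\tau)$, $\tau\in B_k$. Each $\pi_k(s,\sigma)$ has mean $\pi(s,\sigma)$ and variance at most $2^{-k}$, so
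$$E\sum_k k^2\big(\pi_k(s,\sigma)-\pi(s,\sigma)\big)^2\le\sum_k k^2\,2^{-k}<\infty.$$
The series on the left therefore converges a.s., and its terms tend to zero. That is, almost surely
$$\pi_k=\pi+o(1/k).\tag{2}$$

Fix a sequence of draws satisfying (2). We show by induction on $a$ that, as $t\to\infty$,
$$p_{\alpha t}=f_\alpha(s_t)+o(1/k)\qquad\text{for }1\le\alpha\le a.\tag{3}$$
This is vacuous for $a=0$. If it holds for $a$, then for $1\le\alpha\le a$ and uniformly in $\tau\in B_{k-1}$,
$$\|p_{\alpha\tau}-p_{\alpha t}\|=\|f_\alpha(s_\tau)-f_\alpha(s_t)\|+o(1/k).$$
Since $S$ is finite, the first term on the right is either zero or at least a fixed positive number. For large $t$, then, the left side is below $1/k$ exactly when that term is zero. So the matches are exactly the periods $\tau\in B_{k-1}$ with $s_\tau\in C^i_a(s_t)$, and for large $t$
$$\hat\phi^i_{at}=\pi_{k-1}(\,\cdot\mid C^i_a(s_t))=\phi^i_a(s_t)+o(1/k).\tag{4}$$
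Here we have used (2) and the fact that $C^i_a(s_t)$ ranges over finitely many sets, each of positive probability. Axiom L, applied for each of the finitely many $s\in S$, turns (4) into
$$p_{a+1,t}=w(\omega(s_t),\hat\phi_{at})=f_{a+1}(s_t)+o(1/k).$$
This completes the induction. Hence (4) holds for every $i$ and $a$, and the scheme is successful. ∎

**4.4. Remarks.** The one event (2) serves all traders and all stages, and it does not involve prices. The proof therefore needs no distributions on price histories, no new limit theorem at each stage, and no estimate of the effect of misclassified observations. The variance bound requires only pairwise independence of the draws.

The proposition asserts the existence of a scheme, and ours differs from the one in [9]. It discards data, although the block consulted always contains more than a quarter of the past. We make no claim that it is statistically more efficient.

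## 5. THE ROLE OF AXIOM L

The proof of Proposition 4.3 uses Axiom L only to convert a rate of convergence for expectations into one for prices. We now show that any conversion known in advance will do, and that continuity by itself will not.

**5.1. DEFINITIONS.** A *modulus* is a nondecreasing function $m:R_+\to R_+$ with $m(r)\to0$ as $r\to0$. *Axiom* L$(m)$ is Axiom L with the right side of (1) replaced by $\lambda\,m(\|\phi-\phi_a(s)\|)$.

**5.2. PROPOSITION.** *For each modulus $m$, some estimation scheme is successful a.s. in all environments that satisfy Axiom* L$(m)$.

*Proof.* For $k\ge1$ choose $r_k\in(0,1/k]$ with $m(r_k)\le1/k^2$. Use the scheme of 4.3 with $B_0=\{1\}$ and consecutive blocks $B_k$ of length at least $k^2/r_k^2$. The variance bound, with weights $r_k^{-2}$ in place of $k^2$, gives $\pi_k=\pi+o(r_k)$ a.s. Under hypothesis (3) the matches are identified as before, and the error in (4) becomes $o(r_{k-1})$. For large $t$ the error in $p_{a+1,t}$ is then at most a constant times $m(r_{k-1})\le1/(k-1)^2$. This is $o(1/k)$, so the induction goes through. ∎

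**5.3. PROPOSITION.** *For every estimation scheme there is an environment of the form given in Section 3, with $w$ continuous, in which the scheme is not successful a.s.*

*Proof.* The argument is a diagonalization of the kind familiar from identification in the limit [7]. Suppose that some scheme is successful for all $\theta_b,\theta_c$ and all continuous $g$, and fix the prices of period 1.

Let $V_t$ be the set of values that $\hat\phi^1_{0\tau}(1)$ can take for $2\le\tau\le t$. Stage 0 estimates depend only on signals and states, so $V_t$ is finite and does not depend on the environment. Write $y_t=\hat\phi^2_{1t}(1)$. For given draws, $y_t$ depends on $g$ only through its restriction to $V_t$. Choose distinct $\theta_b,\theta_c\in(0,1)$ outside the countable set $\bigcup_tV_t$, and put $\delta=|\theta_b-\theta_c|/4$.

We construct continuous functions $g_n:[0,1]\to[0,\frac12]$ with $g_n(\theta_b)=2^{-n}$ and $g_n(\theta_c)=0$, together with periods $t_1<t_2<\cdots$. Let $g_1$ be any such function. Under $g_n$ the first correct price reveals the signal. Success therefore allows us to choose $t_n$, larger than its predecessors, such that
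$$\Pr\{|y_{t_n}-\theta_{s_{t_n}}|<\delta\}\ge\tfrac12\qquad\text{under }g_n.\tag{5}$$
Take a continuous $h_n:[0,1]\to[0,1]$ that equals 1 at $\theta_b$ and vanishes on $V_{t_n}$, and set
$$g_{n+1}=\max\{0,\ g_n-2^{-n-1}h_n\}.$$

The $g_n$ converge uniformly to a continuous $g$ with $g(\theta_b)=g(\theta_c)=0$. Under $g$, success requires $y_t\to\bar\theta$ a.s. But the sets $V_t$ increase, so $g$ agrees with $g_n$ on $V_{t_n}$, and the inequality in (5) holds under $g$ for every $n$. Since $|\theta_s-\bar\theta|=2\delta$ for both signals, it follows that $\Pr\{|y_{t_n}-\bar\theta|>\delta\}\ge\frac12$ for every $n$. This is a contradiction. ∎

**5.4. Remarks.** Proposition 5.3 shows that Axiom L cannot be dropped from the model of Section 2, in which the selection $w$ is arbitrary and unknown to the traders. The example relies on a kinked utility function and a continuum of equilibria. It does not settle what happens if utilities are required to be smooth or equilibria to be unique.

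## 6. CONCLUDING REMARKS

Jordan notes that his traders must all adopt the same procedure. The proof in Section 4 shows that less is needed here. A trader who follows the block rule at stage $a$ succeeds whenever (2) and (3) hold. Under Axiom L, (3) holds as soon as all estimates at earlier stages have errors $o(1/\log t)$, however those estimates are formed.

Two questions remain. One is whether a rate condition on $w$ can be dispensed with when equilibrium is always unique. The other is the extension to infinite signal spaces, where distinct values of $f_a$ need not be separated by a positive distance and the exact identity in (4) is lost.

## REFERENCES

1. L. BLUME AND D. EASLEY, Learning to be rational, *J. Econ. Theory* **26** (1982), 340–351.
2. M. BRAY, Learning, estimation, and the stability of rational expectations, *J. Econ. Theory* **26** (1982), 318–339.
3. N. CESA-BIANCHI AND G. LUGOSI, "Prediction, Learning, and Games," Cambridge University Press, Cambridge, 2006.
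4. K. L. CHUNG, "A Course in Probability Theory," 2nd ed., Academic Press, New York, 1974.
5. T. M. COVER, On determining the irrationality of the mean of a random variable, *Ann. Statist.* **1** (1973), 862–871.
6. A. DEMBO AND Y. PERES, A topological criterion for hypothesis testing, *Ann. Statist.* **22** (1994), 106–117.
7. E. M. GOLD, Language identification in the limit, *Inform. and Control* **10** (1967), 447–474.
8. J. S. JORDAN, A dynamic model of expectations equilibrium, *J. Econ. Theory* **28** (1982), 235–254.
9. J. S. JORDAN, Learning rational expectations: The finite state case, *J. Econ. Theory* **36** (1985), 257–276.
10. T. KOBAYASHI, "A Convergence Theorem on Rational Expectations Equilibrium with Price Information," IMSSS Working Paper No. 79, Stanford University, 1977.
11. S. R. KULKARNI AND O. ZEITOUNI, "Can One Decide the Type of the Mean from the Empirical Measure?" Report LIDS-P-1965, Massachusetts Institute of Technology, 1990.
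12. S. REITER, On expectations equilibrium, mimeo, 1976.
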